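# Learning the Inverse Dynamics of Moving, Randomly Perturbed Serial Manipulators in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study learning the inverse dynamics of a serial robot with N revolute joints and unknown kinematics. Existing structured kernels have dimension exponential in N. We show that small random manufacturing errors in the axes and masses make the problem polynomial. The states may follow any sequence or distribution chosen independently of these errors, and no persistent excitation is required. The guarantees apply at states where no long run of consecutive joints is at rest. The learner models local equations between neighboring torques and solves them jointly, using O(N) arithmetic operations per sample. Without noise, it predicts exactly at all but O(N) of these states, which is optimal in order. With noise of known covariance, polynomially many samples suffice. For robots without manufacturing errors, a comparable polynomial-time guarantee would break RSA. The constants are very large, and the results concern growth in N.**

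***Index Terms*—Inverse Dynamics, Online Learning, Reproducing Kernel Hilbert Space, Smoothed Analysis, System Identification.**

## I. Introduction

Feedforward and computed-torque controllers need the map from a robot's motion to its joint torques. Ideally the robot would learn this map during its ordinary tasks, from joint measurements alone.

Existing approaches can be grouped by what they assume about kinematics. If the kinematics are known, the torques are linear in O(N) inertial parameters and least squares applies [1]. Finite-sample theory for linearly parameterized systems likewise starts from known features [2].

If the kinematics are unknown, one can regress in a function space that contains every robot. Cheng *et al.* [3] constructed such a reproducing kernel Hilbert space, of dimension $O(N^25^N)$, added a parametric friction model, and analyzed convergence under an arbitrary state distribution. Later kernels use more Lagrangian or polynomial structure [4]–[6], but they do not come with guarantees polynomial in N. Cascaded Gaussian processes [7] give each joint one neighboring torque as an input. They improve data efficiency in experiments, although their input dimension still grows with N.

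The goal stated in [3], generalization without the curse of dimensionality, therefore leaves a question. Can inverse dynamics be learned in polynomial time when neither the kinematics nor the distribution of the data is known? The second condition matters because task data are correlated across joints and over time, and may lie on a thin subset of the state space.

In this paper, we give a positive answer for randomly perturbed robots, in the sense of smoothed analysis [8], and a negative answer in the worst case. The positive results apply at states where every $\ell$ consecutive joints include a moving one, for a fixed $\ell$. They require that the states be independent of the perturbation or satisfy a weaker density condition.

1. The torque vector is the unique, polynomially stable solution of a system of local equations. Each equation involves a bounded number of consecutive joints and has bounded degree (Theorems 1 and 2).
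2. These equations can be learned online. Without noise, only O(N) predictions fail to be exact (Theorem 3). With noise of known covariance, polynomially many samples suffice (Theorem 4 and Corollary 2).
3. Without the perturbation, prediction is as hard as learning Boolean formulas, even when all joints move and all torques are measured exactly (Theorem 5).

To our knowledge, these are the first polynomial-time guarantees for inverse dynamics with unknown kinematics that allow arbitrary dependence among the joints.

Several tools are borrowed. Eliminating a hidden state to obtain relations among outputs is the parity-space method [9], which we apply along the chain instead of along time. Prediction by minimizing a Christoffel–Darboux polynomial of a function's graph is due to Marx *et al.* [10], and Lasserre and Slot [11] combine low-dimensional Christoffel polynomials for support inference. The span argument in Theorem 3 is standard in "knows what it knows" learning [12]. The hardness proof combines Barrington's construction [13], in its form for rotations [14], [15], with a theorem of Kearns and Valiant [16].

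Section II derives the local equations. Section III presents the learning algorithms, and Section IV proves hardness. Section V discusses the assumptions, and Section VI concludes.

## II. Local Kernel Structure of Rigid-Body Dynamics

Write $x_k=(q_k,\dot q_k,\ddot q_k)$ for the state of joint $k$ and $x=(x_1,\dots,x_N)$. Fix a bound $B\ge2$ and an integer $\ell\ge1$, and let $\mathcal X$ be the set of states with all $|\dot q_k|,|\ddot q_k|\le B$. Friction at joint $k$ is $\beta_k^\top\phi(x_k)$, where $\phi$ is a known finite dictionary, bounded on bounded sets of velocities and accelerations. An example from [3] is

$$\phi(x_k)=(\dot q_k,\ \tanh(\dot q_k/\sigma_f),\ 1).\tag{1}$$

The letters $C,c$ denote positive constants that depend only on $B,\ell,\phi$, as do the constants in $O(\cdot)$. The norm $|\cdot|$ is Euclidean. Set

$$L=21(\ell+1),\qquad n=N-L.$$

We assume $N>L$, since shorter arms form a problem of bounded dimension. Running times count real arithmetic operations and feature evaluations.

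### A. Newton–Euler Formulation

Frame 0 is the fixed base. Relative to frame $k-1$, frame $k$ has origin $o_k$ and orientation $Q_k\mathrm{Rot}_{e_3}(q_k)$, with $Q_k\in SO(3)$. The axis direction is $z_k=Q_ke_3$. Link $k$ has mass distribution $\mu_k$ in frame $k$, with mass $m_k$ and first moment $h_k=\int p\,d\mu_k$.

A *robot* $\theta$ consists of the gravity vector $g$ and all $o_k,Q_k,\mu_k,\beta_k$. We require that $|g|$, $|o_k|$, $m_k$, $|\beta_k|$ be at most $B$ and that $\mu_k$ be supported in $\{|p|\le B\}$. The learner knows none of these parameters.

Let $S_k(p)=z_k\times(p-o_k)$ be the unit velocity field of joint $k$, written here in frame $k-1$. Let $\omega_k$ be the angular velocity of link $k$. Let $u_k(p)$ be the acceleration, minus $g$, of the point of link $k$ that is currently at $p$. This is an affine vector field. We regard the wrench $F_k$ transmitted by joint $k$ as a linear functional on rigid velocity fields.

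With all objects expressed in one frame, the Newton–Euler equations [17] read

$$\begin{aligned}
\omega_k&=\omega_{k-1}+\dot q_kz_k,\\
u_k&=u_{k-1}+\ddot q_kS_k+\dot q_k(2\omega_{k-1}+\dot q_kz_k)\times S_k,\\
F_{k+1}(V)&=F_k(V)-\int\langle V,u_k\rangle\,d\mu_k .
\end{aligned}\tag{2}$$

The second line is Coriolis' theorem. The boundary conditions and the torques are

$$\omega_0=0,\quad u_0=-g,\quad F_{N+1}=0,\qquad \tau_k=F_k(S_k)+\beta_k^\top\phi(x_k).\tag{3}$$

Define $s_k=(\omega_{k-1},u_{k-1},F_k)\in\mathbb R^{3}\times\mathbb R^{12}\times\mathbb R^{6}=\mathbb R^{21}$, in the coordinates of frame $k-1$.

**Proposition 1**

*The vectors $s_k$ satisfy*

$$s_{k+1}=A_ks_k+b_k,\qquad \tau_k=c_k^\top s_k+\beta_k^\top\phi(x_k).\tag{4}$$

*The entries of $A_k,b_k,c_k$ are polynomials of degree at most 2 in $(\cos q_k,\sin q_k,\dot q_k,\ddot q_k)$. Their coefficients are bounded by $C$ and depend only on the parameters with index $k$. Neither $A_k$ nor $c_k$ depends on $\ddot q_k$. On $\mathcal X$, we have $\|A_k\|,\|A_k^{-1}\|\le C$ and $\|\tau\|_\infty\le CN^5$.*

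*Proof:* First change coordinates to frame $k$. This has degree at most 1 in $(\cos q_k,\sin q_k)$ on $\omega$ and $F$, and at most 2 on $u$. In frame $k$ we have $S_k(p)=e_3\times p$. The update (2) is then affine, and its linear part is block triangular with identity diagonal. This gives the claims about (4).

For the last bound, the robot lies in a ball of radius $CN$, on which $|S_k|\le CN$. Summing (2) gives $|\omega_k|\le CN$, then $|u_k|\le CN^3$ on that ball, and finally $|F_k(S_k)|\le CN^5$. □

Keeping all twelve coordinates of $u_k$ is what makes (4) affine: the terms quadratic in $\omega_k$ are carried inside $u_k$.

### B. Local Equations of the Graph

The vectors $s_k$ are not measured, so we eliminate them. For $1\le k\le n+1$, write $y_{[k]}=(y_k,\dots,y_{k+L-1})$. Iterating (4) gives

$$\tau_{[k]}=O_ks_k+r_k,\tag{5}$$

where $O_k\in\mathbb R^{L\times21}$ has rows $c_j^\top A_{j-1}\cdots A_k$ for $k\le j<k+L$. The vector $r_k$ collects the offsets and friction terms.

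Let $\Delta_k(x)$ be the largest absolute value of a $21\times21$ minor of $O_k$. It depends on $x$ only through the positions and velocities of joints $k,\dots,k+L-1$. Put

$$\Delta(x)=\min\{1,\Delta_1(x),\dots,\Delta_{n+1}(x)\}.$$

For $1\le k\le n$, define the window $W_k=\{k,\dots,k+L\}$ and the kernel

$$\Big(1+\sum_{j\in W_k}\big[\cos(q_j-q_j')+\dot q_j\dot q_j'+\ddot q_j\ddot q_j'\big]\Big)^{85L}.$$

Its feature vector $p_k(x)$ lists, with fixed positive weights, all monomials of degree at most $85L$ in $(\cos q_j,\sin q_j,\dot q_j,\ddot q_j)_{j\in W_k}$. For a candidate torque $y\in\mathbb R^N$, define

$$\psi_k(x,y)=p_k(x)\otimes\big(1,\ (y_j)_{j\in W_k},\ (\phi(x_j))_{j\in W_k}\big)\in\mathbb R^d.\tag{6}$$

The dimension $d$ is independent of $N$. The map $\psi_k$ is independent of the robot and affine in $y$.

**Theorem 1**

*For every robot there are matrices $E_1,\dots,E_n$, independent of $x$, with $\|E_k\|_F\le C$, such that for all $x\in\mathcal X$ and $y\in\mathbb R^N$,*

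$$E_k\psi_k(x,\tau(x))=0\quad(1\le k\le n),\tag{7}$$

$$\Delta(x)^2\,\|y-\tau(x)\|_\infty\le CN^4\sum_{k=1}^n|E_k\psi_k(x,y)|.\tag{8}$$

*Proof:* See Appendix A. □

Each torque generally depends on all $N$ joints. Nevertheless, wherever $\Delta>0$, the graph of $\tau$ is cut out by equations from $n$ spaces of fixed dimension.

### C. Conditioning under Manufacturing Errors

Theorem 1 is informative when $\Delta$ is not too small. We show that randomness in the robot ensures this at any prescribed moving state.

**Definition 1**

*For $0<\nu\le1$, a state is $\nu$-moving if every $\ell$ consecutive joints include one with $|\dot q_j|\ge\nu$. It is moving if it is $\nu$-moving for some $\nu$.*

**Definition 2**

*Reveal a random robot in the following order: first $g$; then, for $k=1,\dots,N$, the quantities $o_k$, $z_k$, the rest of $Q_k$, $(m_k,h_k)$, and the rest of $\mu_k$ together with $\beta_k$. For $K\ge1$, the robot is $K$-perturbed if each of $o_k$, $z_k$, $(m_k,h_k)$ has conditional density at most $K$ given everything revealed earlier. The densities are taken on $\mathbb R^3$, the unit sphere, and $\mathbb R^4$, respectively.*

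For example, take any nominal design strictly within the bounds. Add independent uniform errors of small size $\sigma$ to the joint origins, axis directions, masses, and first moments. The result is $K$-perturbed with $K=O(\sigma^{-4})$. The nominal design may have parallel or concurrent axes, and it is unknown to the learner.

**Theorem 2**

*Let the robot be $K$-perturbed, and set $\Xi=(K^5/\nu)^{21}$. Fix $k\le n+1$ and a state $x\in\mathcal X$ whose restriction to joints $k,\dots,k+L-1$ is $\nu$-moving. Then for every $\gamma>0$,*

$$\Pr\{\Delta_k(x)\le\gamma\}\le C\sqrt{\Xi\gamma}.\tag{9}$$

*Proof:* See Appendix B. □

The construction of $E_k$ does not involve $B$. Hence the qualitative conclusions hold without bounds on the state: the equations $E_k\psi_k(x,y)=0$ have the unique solution $y=\tau(x)$ when $\Delta(x)>0$, and $\Delta(x)>0$ almost surely at each fixed moving state.

## III. Learning Inverse Dynamics in an Implicit Framework

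At time $t$, the learner receives $x^t$, predicts $\hat y^t$, and then observes the measured torque vector $y^t$. Both algorithms below predict by minimizing

$$\Psi_t(y)=\sum_{k=1}^n\psi_k(x^t,y)^\top P_k^t\,\psi_k(x^t,y)\tag{10}$$

for positive semidefinite matrices $P_k^t$ computed from past data. This is a convex quadratic in $y$ whose Hessian has bandwidth $L$. Banded elimination finds a minimizer in O(N) operations. Updating the $n$ matrices of fixed size also costs O(N).

To apply Theorem 2, we must exclude states tuned precisely to the manufacturing errors.

**Assumption 1**

*There is $\Lambda\in[1,\infty]$ with the following property. For each $t$ and $k\le n+1$, the conditional law of $(q_j^t,\dot q_j^t)_{k\le j<k+L}$ given $\theta$ has density at most $\Lambda$ with respect to some probability measure that does not depend on $\theta$. For $\Lambda=\infty$, only absolute continuity is required.*

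Every deterministic sequence, and every random process independent of $\theta$, satisfies this with $\Lambda=1$. States produced by feedback satisfy it whenever disturbances give these marginals a Lebesgue density conditional on $\theta$.

Let the robot be $K$-perturbed. Integrating (9) against the reference measures and summing over $k$ gives, for $\gamma\le1$ and $\Lambda<\infty$,

$$\Pr\{x^t\in\mathcal X\text{ is }\nu\text{-moving and }\Delta(x^t)<\gamma\}\le C\Lambda N\sqrt{\Xi\gamma}.\tag{11}$$

For any $\Lambda$, Fubini's theorem gives

$$\text{almost surely, }\Delta(x^t)>0\text{ for every }t\text{ at which }x^t\text{ is moving.}\tag{12}$$

### A. Exact Measurements

Suppose $y^t=\tau(x^t)$. Let

$$V_k^t=\operatorname{span}\{\psi_k(x^i,y^i):i<t\},$$

and let $P_k^t$ be the orthogonal projector onto $(V_k^t)^\perp$. If $\min\Psi_t=0$, the learner outputs a minimizer. Otherwise it abstains.

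**Theorem 3**

*(a) On every sequence of states, of any length, the learner abstains at most $dN$ times. If the robot is $K$-perturbed and Assumption 1 holds, then almost surely every prediction made at a moving state is exact.*

*(b) Suppose friction follows (1), with coefficients that have a joint density and are independent of the other parameters. There is a fixed sequence of moving states on which every learner almost surely abstains or errs at least $N$ times.*

*Proof:* (a) If the learner abstains, then $\Psi_t(\tau(x^t))>0$. Thus $\psi_k(x^t,y^t)\notin V_k^t$ for some $k$, and $\sum_k\dim V_k^t$ increases. This can happen at most $dn$ times.

If the learner predicts, then $\psi_k(x^t,\hat y^t)\in V_k^t$ for all $k$. By (7), $V_k^t\subseteq\ker E_k$. Equations (8) and (12) give $\hat y^t=\tau(x^t)$ when $x^t$ is moving.

(b) Let $x^1$ have zero positions and accelerations and all velocities equal to 1. Let $x^{k+1}$ differ from $x^1$ only in having $\dot q_k=2$. Reveal all parameters other than friction to the learner. Before time $k+1$, the data depend on $\beta_k$ only through the friction at speed 1. The vectors (1) at speeds 1 and 2 are linearly independent, so the conditional law of $\tau_k(x^{k+1})$ has no atoms. An exact prediction has probability zero. □

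The same algorithm gives a computed-torque controller with a bounded number of exploratory steps. At each sampling instant, the controller receives $(q,\dot q)$ and a commanded acceleration $a^*$. It applies the torque predicted for $(q,\dot q,a^*)$. If the learner abstains, it applies a random torque with a density, and we call the instant *exploratory*. It then measures the actual acceleration exactly and adds the resulting sample to the data.

**Corollary 1**

*Suppose the robot is $K$-perturbed, its inertia matrix is invertible, $\phi$ does not depend on acceleration, and the visited positions and velocities satisfy Assumption 1. Almost surely there are at most $dN$ exploratory instants. At every other instant with a moving state, the acceleration equals the command.*

*Proof:* At an exploratory instant, there is a $k$ for which

$$a\mapsto P_k^t\,\psi_k\big((q,\dot q,a),\tau(q,\dot q,a)\big)$$

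is nonzero at $a^*$. This map is polynomial. The actual acceleration has a density, because the inertia matrix is invertible, so it almost surely avoids the zero set. Hence $\dim V_k^t$ increases. At the other moving instants, the applied torque is exact by the proof of Theorem 3(a). □

### B. Noisy Measurements

Now let $x^t\in\mathcal X$ and

$$y^t=\tau(x^t)+\zeta^t+\xi^t,\qquad t=1,\dots,T.\tag{13}$$

The term $\zeta^t$ represents arbitrary unmodeled dynamics, with $\|\zeta^t\|_\infty\le\eta\le B$. Conditional on $\theta$, the past, $x^t$, and $\zeta^t$, the noise $\xi^t$ has mean zero, a known covariance $\Gamma$, and coordinatewise fourth moments at most $B$.

Write $\psi_k(x,y)=\psi_k(x,0)+U_k(x)y$. We use the usual moment correction for errors in variables [18]:

$$\hat G_k^t=2\lambda I+\sum_{i<t}\Big[\psi_k(x^i,y^i)\psi_k(x^i,y^i)^\top-U_k(x^i)\Gamma U_k(x^i)^\top\Big].\tag{14}$$

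The learner minimizes (10) with $P_k^t=(\hat G_k^t)^{-1}$. If some $\hat G_k^t$ is not positive definite, it predicts zero.

**Theorem 4**

*Let $0<\delta<1$ and $\lambda=C_0N^{10}\sqrt{T/\delta}$, with $C_0$ a sufficiently large constant. For every robot and every adaptively chosen sequence in $\mathcal X$, under the noise model (13), with probability at least $1-\delta$,*

$$\sum_{t=1}^T\Delta(x^t)^4\,\|\hat y^t-\tau(x^t)\|_\infty^2\le CN^{10}(\lambda+T\eta^2)\ln(1+T).\tag{15}$$

*Proof:* Define

$$\bar y^t=\tau(x^t)+\zeta^t,\qquad \bar\psi_k^t=\psi_k(x^t,\bar y^t),\qquad G_k^t=\lambda I+\sum_{i<t}\bar\psi_k^i(\bar\psi_k^i)^\top.$$

By Proposition 1, $|\bar\psi_k^t|^2\le CN^{10}\le\lambda$.

We first compare $\hat G_k^t$ with $G_k^t$. The process $\hat G_k^t-G_k^t-\lambda I$ is a martingale. With indices suppressed, its increments are

$$\bar\psi(U\xi)^\top+(U\xi)\bar\psi^\top+U(\xi\xi^\top-\Gamma)U^\top.$$

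The matrix $U$ is bounded and has only $L+1$ nonzero columns. Each increment therefore has expected squared Frobenius norm at most $CN^{10}$. By Doob's inequality and a union bound over $k$, all these martingales stay within norm $\lambda$, except with probability $CN^{11}T/\lambda^2\le\delta$. On that event,

$$G_k^t\preceq\hat G_k^t\preceq G_k^t+2\lambda I\quad\text{for all }k,t.\tag{16}$$

Next we bound the objective by the elliptical potential argument [19]. Put $w_k^t=(\bar\psi_k^t)^\top(G_k^t)^{-1}\bar\psi_k^t\le1$. We have $\det G_k^{t+1}=(1+w_k^t)\det G_k^t$ and $G_k^{T+1}\preceq\lambda(1+T)I$. Since $w\le2\ln(1+w)$ on $[0,1]$, it follows that $\sum_tw_k^t\le2d\ln(1+T)$. By the minimality of $\hat y^t$ and (16),

$$\sum_t\Psi_t(\hat y^t)\le\sum_t\Psi_t(\bar y^t)\le\sum_{t,k}w_k^t\le2dN\ln(1+T).\tag{17}$$

Finally, a small objective forces small residuals in the true equations. By (7), $E_k\bar\psi_k^i=E_kU_k(x^i)\zeta^i$, which has norm at most $C\eta$. Thus (16) gives

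$$\operatorname{tr}(E_k\hat G_k^tE_k^\top)\le C(\lambda+T\eta^2).$$

Applying Cauchy–Schwarz to each row of $E_k$, in the inner product defined by $\hat G_k^t$, yields

$$\sum_k|E_k\psi_k(x^t,\hat y^t)|^2\le C(\lambda+T\eta^2)\,\Psi_t(\hat y^t).$$

By (8), the $t$th term of (15) is at most $CN^9$ times the left side. Summing and using (17) proves the theorem. □

**Corollary 2**

*Let the robot be $K$-perturbed, let Assumption 1 hold with $\Lambda<\infty$, and let $\eta=0$. For $0<\varepsilon,\delta<1$ there is*

$$T_0=\operatorname{poly}(N,K,\Lambda,1/\nu,1/\varepsilon,1/\delta)$$

*such that, for every $T\ge T_0$, the learner of Theorem 4 satisfies*

$$\frac1T\sum_{t=1}^T\Pr\big\{x^t\text{ is }\nu\text{-moving and }\|\hat y^t-\tau(x^t)\|_\infty>\varepsilon\big\}\le3\delta.\tag{18}$$

*The probability is over the robot, the states, and the noise. The total running time is $O(NT)$.*

*Proof:* Take $\gamma=c\delta^2/(\Lambda^2N^2\Xi)$, so that (11) is at most $\delta$. On the event (15), the number of times with $\Delta(x^t)\ge\gamma$ and error above $\varepsilon$ is at most

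$$CN^{20}\sqrt{T/\delta}\,\ln(1+T)\,\gamma^{-4}\varepsilon^{-2}.$$

This is at most $\delta T$ once $T/\ln^2(1+T)\ge CN^{40}\gamma^{-8}\varepsilon^{-4}\delta^{-3}$. The failure of (15) contributes the third $\delta$. □

In particular, suppose the states are i.i.d. from any fixed distribution on $\nu$-moving states. The predictor from a uniformly chosen time $t\le T$ is then $\varepsilon$-accurate at a fresh state with probability at least $1-3\delta$. Manufacturing errors of inverse-polynomial size suffice to keep $T_0$ polynomial.

## IV. Hardness without Manufacturing Errors

Kearns and Valiant [16] proved that a polynomial-time, distribution-free PAC learner for Boolean formulas, with any efficiently evaluable hypotheses, yields probabilistic polynomial-time algorithms for inverting RSA and factoring Blum integers. We reduce formula learning to inverse dynamics.

**Theorem 5**

*Consider frictionless robots and states with $q_k\in\{0,\pi\}$, $|\dot q_k|=1$, and $\ddot q_k=0$ for all $k$. Suppose a randomized algorithm, for every such robot and every distribution on these states, uses exact i.i.d. samples and time $\operatorname{poly}(N,1/\delta)$ to predict $\tau_1$ at a fresh state with error below 1, with probability at least $1-\delta$. Then Boolean formulas are PAC learnable in polynomial time, with the cryptographic consequences above.*

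*Proof:* Let $f$ be a formula in $\alpha\in\{0,1\}^m$. By Spira's balancing theorem [20], we may assume it uses AND and NOT gates and has depth at most $D$, where $D$ is logarithmic in the given size bound.

*Step 1: a product of rotations.* Let $H_w$ be the half-turn about the unit vector $w$. We claim that

$$H_{e_3}^{f(\alpha)}=R_0H_{e_3}^{\alpha_{i_1}}R_1\cdots H_{e_3}^{\alpha_{i_r}}R_r\tag{19}$$

for constant rotations $R_j$ and $r\le4^D$. A variable needs one factor, and NOT is multiplication by $H_{e_3}$.

For $f_1\wedge f_2$, take $w=e_1$ and $w'=(e_1+e_2)/\sqrt2$. Conjugating the products for $f_1$ and $f_2$ gives products for $H_w^{f_1}$ and $H_{w'}^{f_2}$. The rotation $(H_w^{f_1}H_{w'}^{f_2})^2$ is the identity unless $f_1=f_2=1$. In that case it equals $H_{e_3}$, because $H_wH_{w'}$ is a quarter-turn about $e_3$. This proves the claim.

Now replace each variable factor by a block that reads $\alpha_1,\alpha_1,\alpha_2,\alpha_2,\dots,\alpha_m,\alpha_m$. Use $H_{e_1}^{\alpha_i}H_{e_2}^{\alpha_i}=H_{e_3}^{\alpha_i}$ for the wanted variable and $H_{e_3}^{\alpha_j}H_{e_3}^{\alpha_j}=I$ for the others. Every factor is a conjugate of a power of $H_{e_3}$. After padding with identity blocks, (19) holds with $r=2m4^D$ and an index sequence independent of $f$.

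*Step 2: the robot.* Let $N=2r+3$ and $g=-e_3$. Set $o_1=-e_2$, $o_3=e_2$, and all other $o_k=0$. Set $Q_{2j+3}=R_j$ for $0\le j\le r$, and all other $Q_k=I$.

Define the state $x(\alpha)$ by $q_{2j+1}=\pi\alpha_{i_j}$ for $1\le j\le r$, all other angles zero, $\dot q_k=(-1)^{k+1}$, and $\ddot q=0$. This state does not depend on $f$. Axes 1 and 2 are vertical and pass through $-e_2$. All other axes pass through the origin, and frame $N$ has orientation (19).

Give every link a uniform spherical shell of unit mass centered at the origin of its frame. Add a unit point mass at $e_1$ in frame $N$, and another at $-R_re_1$ in frame $N-1$. Their positions in the base frame are $p_*$ and $-p_*$, where $p_*=(-1)^{f(\alpha)}e_1$.

*Step 3: the torques.* Joints $2j-1$ and $2j$ are coaxial and have opposite velocities. By (2), even links have $\omega_k=0$ and $u_k=e_3$, while odd links have $u_k=e_3+z_k\times S_k$.

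The centripetal field produces no resultant force or moment on a shell centered on the axis. The weight of a shell produces no torque at a supporting joint, since that joint's axis is either vertical or passes through the shell's center.

The point masses require the forces $e_3-p_*$ at $p_*$ and $e_3$ at $-p_*$. Joint $N$ supports only the first, which has no moment about its vertical axis. Together the two forces are equivalent to the force $2e_3-p_*$ through the origin, which has no moment about axes $3,\dots,N-1$. Finally, $S_1(0)=S_2(0)=-e_1$ in the base frame. Therefore

$$\tau(x(\alpha))=(-1)^{f(\alpha)}(1,1,0,\dots,0).\tag{20}$$

Each example $(\alpha,f(\alpha))$ thus gives a complete, exact torque sample without knowledge of $f$. A prediction of $\tau_1$ with error below 1 gives $f(\alpha)$ by its sign. Markov's inequality converts the bound on the expected prediction error into the PAC guarantee. □

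## V. Discussions

The construction in Section IV shows why manufacturing errors help. The information travels along the arm as a force through a point common to all intermediate axes, so no intermediate torque detects it. After a random perturbation, Theorem 2 shows that each short stretch of torques determines everything transmitted along the chain.

Observing the torques jointly is central to the method. In [3], each joint is a separate scalar regression on the whole state. Here the neighboring torques stand in for the rest of the arm during training, and they are solved for together during prediction. The learner need not identify the kinematics. Data confined to a task may satisfy many additional local equations, and the proofs allow the learner to use them.

The results have four limitations.

1. The dimension $d$ and the polynomial exponents are very large. The theorems settle the dependence on $N$ under their assumptions, but they do not give a competitive algorithm for a six-joint arm.
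2. Along a long stationary stretch, the coordinate $\omega$ does not enter the updates of $u$ and $F$, so $\Delta=0$. Such states may appear in the data, but we give no guarantee at them. Whether perturbed robots can be learned efficiently there remains open.
3. The correction (14) requires the noise covariance.
4. Prismatic joints, branches, and closed loops are not covered. Corollary 1 concerns the acceleration at sampling instants and makes no stability claim.

## VI. Conclusion

For randomly perturbed revolute chains, inverse dynamics at moving states can be learned in polynomial time without kinematic information, along any state sequence independent of the perturbation. With exact data, the optimal number of failures is of order $N$. For unperturbed robots, distribution-free learning is cryptographically hard. The positive results come from learning local equations of the graph, which need only O(N) features in total.

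## Appendix A (Proof of Theorem 1)

*Construction.* For a set $I$ of 21 rows of $O_k$, let $O_{kI}$ be the corresponding square matrix. Define

$$D_{kI}=\det O_{kI},\qquad Z_{kI}(x,y)=\operatorname{adj}(O_{kI})\,(y_{[k]}-r_k)_I.$$

By (5), $Z_{kI}(x,\tau(x))=D_{kI}s_k$, even when the determinant vanishes. Iterating (4) over the last $L$ joints gives $s_{N+1}=\Phi s_{n+1}+\chi$. Let $\Pi$ select the first 15 coordinates of $\mathbb R^{21}$ and $\Pi'$ the last six.

For all row sets $I,I'$, consider

$$D_{kI}Z_{k+1,I'}-D_{k+1,I'}(A_kZ_{kI}+D_{kI}b_k),\qquad k\le n,\tag{A1}$$

$$D_{kI}(y_{[k]}-r_k)-O_kZ_{kI},\qquad k\le n+1,\tag{A2}$$

$$\Pi Z_{1I}-D_{1I}\,(0,-g),\tag{A3}$$

$$\Pi'(\Phi Z_{n+1,I}+D_{n+1,I}\chi).\tag{A4}$$

In (A3), $(0,-g)$ denotes zero angular velocity and the constant field $-g$. By (3)–(5), all these expressions vanish at $y=\tau(x)$.

Assign (A1) to window $k$, (A2) to window $\min(k,n)$, (A3) to window 1, and (A4) to window $n$. Each expression involves only the joints of its window. It is affine in their torques and friction features, with polynomial coefficients.

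The entries of $O_k,\Phi,\chi$ and the polynomial part of $r_k$ have degree at most $2L$. Hence $D_{kI}$ and $Z_{kI}$ have degree at most $42L$, and every expression has degree at most $84L+2\le85L$. Each component is therefore a linear functional of the feature vector (6) of its window. The number of these functionals per window, and their coefficients, are bounded by $C$. Take them as the rows of $E_k$. This proves (7).

*Stability.* Fix $x,y$ with $\Delta(x)>0$, since otherwise (8) is trivial. Put

$$\rho=\Delta(x)^{-2}\sum_k|E_k\psi_k(x,y)|.$$

For $k\le n+1$, choose $I_k$ with $|D_{kI_k}|=\Delta_k$ and set $\hat s_k=Z_{kI_k}/D_{kI_k}$. Extend $\hat s_k$ to $k\le N+1$ by the exact recursion (4). Let $\tilde s_k=\hat s_k-s_k$.

Dividing (A1)–(A4) by the chosen determinants, and using $\Delta\le1$, gives

$$\tilde s_{k+1}=A_k\tilde s_k+\epsilon_k,\qquad \sum_k|\epsilon_k|+|\Pi\tilde s_1|+|\Pi'\tilde s_{N+1}|\le3\rho,\tag{A5}$$

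$$|y_j-\tau_j-c_j^\top\tilde s_j|\le\rho.\tag{A6}$$

For (A6), use the row of (A2) belonging to joint $j$ with $k=\min(j,n+1)$, and note that $\epsilon_k=0$ for $k>n$.

Multiplying the bounds on $\|A_k\|$ would give an exponential estimate. We instead express everything in the base frame. All frame origins and masses lie in a ball $\mathcal B$ of radius $CN$, and $|S_k|\le CN$ on $\mathcal B$. Consider an error term of norm $\epsilon$ in any link frame. Its angular-velocity part has size at most $\epsilon$. Its field part is at most $CN\epsilon$ on $\mathcal B$. Its wrench part has value at most $CN\epsilon$ on any $S_j$.

Up to the error terms in (A5), the components of $\tilde s_k$ satisfy

$$\begin{aligned}
\tilde\omega_k&=\tilde\omega_{k-1},\\
\tilde u_k&=\tilde u_{k-1}+2\dot q_k\tilde\omega_{k-1}\times S_k,\\
\tilde F_k(V)&=\tilde F_{k+1}(V)+\int\langle V,\ \tilde u_{k-1}+2\dot q_k\tilde\omega_{k-1}\times S_k\rangle\,d\mu_k.
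\end{aligned}$$

Summing the first line from the base gives $|\tilde\omega_k|\le3\rho$. Summing the second gives $|\tilde u_k|\le CN^2\rho$ on $\mathcal B$. Summing the third from the tip, with $V=S_j$, gives

$$|c_j^\top\tilde s_j|=|\tilde F_j(S_j)|\le N\cdot CN\cdot CN^2\rho+CN\rho\le CN^4\rho.$$

Together with (A6), this proves (8). □

## Appendix B (Proof of Theorem 2)

For a polynomial map $\mathcal A$, let $\|\mathcal A\|$ denote the Euclidean norm of its coefficients. All dimensions below are bounded by absolute constants.

**Lemma 1**

*Let $X$ have density at most $K$, either on the unit sphere of $\mathbb R^3$ or on a ball of radius at most $C$ about the origin of $\mathbb R^3$ or $\mathbb R^4$. For every nonzero affine map $\mathcal A$,*

$$\mathbb E|\mathcal A(X)|^{-1/2}\le CK^{1/2}\|\mathcal A\|^{-1/2}.$$

*Proof:* Choose a component with the largest coefficient norm and rescale it to $\langle a,X\rangle+a_0$ with $|a|+|a_0|=1$. Let $R$ bound $|X|$. If $|a|\le1/(2R+2)$, the component has absolute value at least $1/2$.

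Otherwise, the set where its absolute value is at most $t$ is a slab of width at most $Ct$. Such a slab meets the ball or the sphere in measure at most $Ct$. The negative moment is then at most $\int_0^\infty\min(1,CKv^{-2})\,dv\le CK^{1/2}$. □

If $\mathcal A(o_i,z_i)$ is affine in each argument separately, we can apply Lemma 1 first to $z_i$ given $o_i$ and then to $o_i$. Conditional on the parameters with index below $i$, this gives

$$\mathbb E|\mathcal A(o_i,z_i)|^{-1/2}\le CK\|\mathcal A\|^{-1/2}.\tag{B1}$$

The next lemma says that a moving joint and its successor detect any prescribed direction of the hidden state.

**Lemma 2**

*Suppose $|\dot q_i|\ge\nu$. Condition on $g$ and all parameters with index below $i$, and let $s\ne0$ be determined by them. Then*

$$\mathbb E\,|c_{i+1}^\top A_is|^{-1/2}\le CK^{5/2}(\nu|s|)^{-1/2}.$$

*Proof:* Write $s=(\omega,u,F)$. The linear part of (2) gives

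$$u'(p)=u(p)+2\dot q_i\,\omega\times\big(z_i\times(p-o_i)\big),\qquad F'=F-\int\langle\cdot,u'\rangle\,d\mu_i,$$

and $c_{i+1}^\top A_is=F'(S_{i+1})$. We reveal the parameters in three stages.

*Axis $i$.* The pair $(u',F)$ is affine in each of $o_i$ and $z_i$. Its constant term is $(u,F)$. Its term linear in $z_i$ and free of $o_i$ is the field $p\mapsto2\dot q_i\,\omega\times(z_i\times p)$, whose coefficient norm is at least $c\nu|\omega|$. By (B1),

$$\mathbb E|(u',F)|^{-1/2}\le CK(\nu|s|)^{-1/2}.\tag{B2}$$

*Link $i$.* Condition also on $o_i$ and $Q_i$, and pass to frame $i$. This changes norms by a bounded factor. Write $u'(p)=a+Wp$.

If $|u'|\le c_0|F|$ for a sufficiently small constant $c_0$, then $|F'|\ge|F|/2\ge c|(u',F)|$. Otherwise $|u'|\ge c|(u',F)|$. In that case, let $f$ be the force component of $F$. The force component of $F'$ is $f-m_ia-Wh_i$, which is affine in $(m_i,h_i)$ with coefficient norm at least $|u'|$, so Lemma 1 applies. In both cases,

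$$\mathbb E|F'|^{-1/2}\le CK^{1/2}|(u',F)|^{-1/2}.\tag{B3}$$

*Axis $i+1$.* Condition on all parameters with index at most $i$. Let $f'$ and $\mathsf n'$ be the force and the moment of $F'$ in frame $i$. Then

$$F'(S_{i+1})=\langle z_{i+1},\ \mathsf n'-o_{i+1}\times f'\rangle,$$

whose coefficient norm is at least $|F'|$. By (B1),

$$\mathbb E|F'(S_{i+1})|^{-1/2}\le CK|F'|^{-1/2}.\tag{B4}$$

Combining (B4), (B3), and (B2) by iterated expectation proves the lemma. □

We now prove Theorem 2. Divide joints $k,\dots,k+L-1$ into 21 consecutive blocks of length $\ell+1$. Among the first $\ell$ joints of block $j$, choose $i_j$ with $|\dot q_{i_j}|\ge\nu$. Consider the 21 rows

$$v_j^\top=c_{i_j+1}^\top A_{i_j}\cdots A_k$$

of $O_k$. Since $i_{j-1}+1<i_j$, the vectors $v_1,\dots,v_{j-1}$ are determined by parameters with index below $i_j$.

Choose a unit vector $w_j\in\mathbb R^{21}$ orthogonal to $v_1,\dots,v_{j-1}$, as a measurable function of them. By Gram–Schmidt,

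$$\Delta_k\ge|\det(v_1,\dots,v_{21})|\ge\prod_{j=1}^{21}|v_j^\top w_j|.$$

The vector $s=A_{i_j-1}\cdots A_kw_j$ is determined by parameters with index below $i_j$. It satisfies $|s|\ge c$, because the product has at most $L$ factors with bounded inverses. Also $v_j^\top w_j=c_{i_j+1}^\top A_{i_j}s$. Applying Lemma 2 successively for $j=21,20,\dots,1$ gives

$$\mathbb E\,\Delta_k^{-1/2}\le C\big(K^{5/2}\nu^{-1/2}\big)^{21}=C\,\Xi^{1/2}.$$

Markov's inequality yields (9). □

## References

[1] C. G. Atkeson, C. H. An, and J. M. Hollerbach, "Estimation of inertial parameters of manipulator loads and links," *Int. J. Robotics Research*, vol. 5, 1986.

[2] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[3] C.-A. Cheng, H.-P. Huang, H.-K. Hsu, W.-Z. Lai, and C.-C. Cheng, "Learning the inverse dynamics of robotic manipulators in structured reproducing kernel Hilbert space," *IEEE Trans. Cybern.*, vol. 46, 2016.

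[4] C.-A. Cheng and H.-P. Huang, "Learn the Lagrangian: A vector-valued RKHS approach to identifying Lagrangian systems," *IEEE Trans. Cybern.*, vol. 46, 2016.

[5] A. Dalla Libera and R. Carli, "A data-efficient geometrically inspired polynomial kernel for robot inverse dynamics," arXiv:1904.13317, 2019.

[6] G. Giacomuzzo *et al.*, "A black-box physics-informed estimator based on Gaussian process regression for robot inverse dynamics identification," arXiv:2310.06585, 2023.

[7] S. Rezaei-Shoshtari, D. Meger, and I. Sharf, "Cascaded Gaussian processes for data-efficient robot dynamics learning," arXiv:1910.02291, 2019.

[8] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[9] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Automat. Control*, vol. 29, 1984.

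[10] S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. B. Lasserre, "Semi-algebraic approximation using Christoffel–Darboux kernel," arXiv:1904.01833, 2019.

[11] J. B. Lasserre and L. Slot, "A Christoffel-like function for high-dimensional support inference in graphical models," arXiv:2409.15965, 2024.

[12] L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl, "Knows what it knows: A framework for self-aware learning," *Machine Learning*, vol. 82, 2011.

[13] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. Syst. Sci.*, vol. 38, 1989.

[14] F. Ablayev, C. Moore, and C. Pollett, "Quantum and stochastic branching programs of bounded width," in *Int. Colloq. Automata, Languages and Programming*, 2002.

[15] A. Cosentino, R. Kothari, and A. Paetznick, "Dequantizing read-once quantum formulas," in *Conf. Theory of Quantum Computation, Communication and Cryptography*, 2013.

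[16] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM*, vol. 41, 1994.

[17] J. Y. S. Luh, M. W. Walker, and R. P. C. Paul, "On-line computational scheme for mechanical manipulators," *J. Dyn. Syst. Meas. Control*, vol. 102, 1980.

[18] W. A. Fuller, *Measurement Error Models*. New York: Wiley, 1987.

[19] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[20] P. M. Spira, "On time-hardware complexity tradeoffs for Boolean functions," in *4th Hawaii Int. Symp. System Sciences*, 1971.
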